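\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\begin{document}
\title{Multi-access Coded Caching under PDA: The Exact Rate of the Consecutive Cyclic Placement and a New Uncoded Placement for Large Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-access caching system of Hachem et al., in which each of $K$ users reads $L$ cyclically consecutive caches and each cache holds a fraction $\gamma/K$ of the library, for an integer $\gamma$. The placement is uncoded and the delivery is given by a placement delivery array (PDA). Let $t=\gamma L<K$ and $r=\lfloor K/(K-t)\rfloor$. We first find the exact optimal rate of a PDA under the consecutive cyclic placement, closing the gap left by Wang, Cheng and Wu. The coded caching gain of such a PDA is at most $2r+1$. Then, for $t\geq K/2$, we introduce the sliding placement. When $(K-t)/\gamma$ is large, it admits PDAs whose gain is asymptotically at least $\gamma(2+2(\sqrt e-1)(r-2))$. Their subpacketization is at most $K(3\gamma)^{O(\ln\ln (3\gamma))}\ln r$, which is linear in $K$ for fixed $\gamma$ and $r$. If in addition $\gamma\geq 8$ and $t\geq 0.9K$, the rate is below that of Wan, Wei, Cheng and Caire, the lowest known to us under uncoded placement at any subpacketization. As $\gamma$, $r$ and $(K-t)/\gamma$ grow, the ratio of the two rates falls below $0.771$.
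\end{abstract}

\section{Introduction}
Video delivery congests wireless networks at busy times and leaves them lightly used at others. Caches placed near the users can be filled when the network is idle, so that less has to be sent when it is busy.

Maddah-Ali and Niesen \cite{MN} showed that caches also create multicast opportunities. In their scheme each file is cut into $F$ packets, where $F$ is called the {\em subpacketization}, and one XOR of packets serves several users who want different files. Their $F$ is exponential in the number of users at a fixed memory ratio. Yan et al.\ \cite{YCTC} introduced the placement delivery array (PDA) to describe such XOR schemes and to search for ones with smaller $F$. This paper is about PDAs for the multi-access system of \cite{HKD}.

{\it Notations:}
\begin{itemize}
\item $[a:b]=\{a,\ldots,b\}$, and $\langle a\rangle_K$ is the element of $[1:K]$ congruent to $a$ modulo $K$.
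\item Users are identified with the integer points of the circle $\mathbb R/K\mathbb Z$. For real $y,a,b$, the half-open arc from $y+a$ to $y+b$ is written $y+[a,b)$.
\end{itemize}

\subsection{Multi-access caching system}
A $(K,L,M,N)$ system has a server with $N$ files of unit size, $K$ cache-nodes of size $M$, and $K$ users without caches. User $k$ reads the cache-nodes $k,\ldots,k+L-1$ modulo $K$ and hears an error-free broadcast from the server. A scheme has two phases.
\begin{itemize}
\item {\bf Placement phase:} Before the requests are known, each file is cut into $F$ equal packets, and packets are copied into the cache-nodes without coding.
\item {\bf Delivery phase:} Every user requests a file, and the server broadcasts enough for all users to decode. The {\em rate} $R$ is the largest size of this broadcast over all requests.
\end{itemize}
Throughout, $M=\gamma N/K$ for a positive integer $\gamma$, and
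\[
t=\gamma L<K,\qquad r=\left\lfloor\frac{K}{K-t}\right\rfloor .
\]
In our schemes every user retrieves a fraction $t/K$ of each file, the most that is possible. The {\em coded caching gain} is then $(K-t)/R$.

\subsection{Previous Results}
The rate $\frac{K-t}{\gamma+1}$ was obtained in \cite{HKD} for $L|K$ and in \cite{CWLZC} for all $L$. Index coding was applied to the problem in \cite{RK,RK2021}, and the case $\gamma=2$ was treated in \cite{SPE}. Schemes with subpacketization at most $K^2$ appear in \cite{SR,WCW,LCWC}, among others.

Our starting point is the work of Wang, Cheng and Wu \cite{WCW} on the consecutive cyclic placement (Definition \ref{def-cyc} below). Write
\begin{equation}\label{division}
m=K-t,\qquad K=\nu(m+1)+\sigma,\qquad 0\leq\sigma\leq m .
\end{equation}
They proved that a PDA under this placement has gain at most $2\nu$ if $\sigma\leq m/2$, and at most $2\nu+1$ otherwise. With $F\leq(2\nu+1)K$, they attained the gain $2\nu+1$ for $\sigma=m$ and $2\nu$ for $\sigma<m$. We denote their rate by $R_{WCW}$. The cases $m/2<\sigma<m$ were left open.

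Recently Wan, Wei, Cheng and Caire \cite{WWCC} considered the cyclically $L$-separated placement. It has one subfile, of a common size, for every set of $\gamma$ cache-nodes at pairwise cyclic distance at least $L$. Using interference alignment, they achieved
\begin{equation}\label{WWCC}
R_{WWCC}=\frac{(K-t)(K-t+\gamma)}{K(\gamma+1)},\qquad F_{WWCC}=\frac K\gamma\binom{K-t+\gamma-1}{\gamma-1}.
\end{equation}
For $N\geq K$ they proved that no delivery does better under this placement \cite[Theorem 1]{WWCC}, and that $R_{WWCC}$ is at most twice the optimal rate over all uncoded placements \cite[Theorem 3]{WWCC}. It is the lowest rate known to us for general parameters under uncoded placement.

\subsection{Contributions}
\begin{itemize}
\item We determine the optimal rate of a PDA under the consecutive cyclic placement for all parameters (Theorem \ref{th-exact}). In every case left open in \cite{WCW}, it lies strictly between the two bounds given there.
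\item For $t\geq K/2$ we introduce the {\em sliding placement} and prove that it admits PDAs with gain of order $\gamma r$ when $(K-t)/\gamma$ is large (Theorem \ref{th-main}). The gain in \cite{WCW} is at most $2r+1$. For large $K$, the subpacketization stays below $K^2$ for $\gamma$ up to $K^{c/\ln\ln K}$, where $c>0$ is a constant.
\item When $\gamma\geq8$, $t\geq0.9K$ and $(K-t)/\gamma$ is large, these PDAs have a lower rate than \eqref{WWCC}. Hence the cyclically $L$-separated placement is not always optimal among uncoded placements. As $\gamma$, $r$ and $(K-t)/\gamma$ grow, the factor $2$ of \cite{WWCC} is reduced to less than $1.542$.
\end{itemize}

Several ingredients come from earlier work. The tracks in the proof of Theorem \ref{th-exact}, and their pairing, are those of \cite{WCW}; the scheme of \cite{SR} already uses different gains for different parts of a file. Indexing subfiles by vectors and serving each user by changing one coordinate is the idea of \cite{YCTC}, extended in \cite{Cartesian}. Replacing independent coordinates by sums over almost disjoint sets comes from the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLNRRS} and Goel et al.\ \cite{GKK}. Ruzsa--Szemer\'edi graphs were applied to coded caching in \cite{STD}.

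Section \ref{sec-pda} recalls PDAs. Section \ref{sec-main} states the results and compares them with earlier ones. Section \ref{sec-scheme} describes the new scheme, and Section \ref{sec-con} concludes. The remaining proofs are in the Appendices.

\section{Placement and delivery array}\label{sec-pda}
\begin{definition}[\cite{YCTC}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $\mathbf P$ over $\{*\}\cup[1:S]$ with the following properties.
\begin{enumerate}
\item[{\bf C1:}] Every column has $Z$ stars.
\item[{\bf C2:}] Every integer of $[1:S]$ is used.
\item[{\bf C3:}] If two different entries $\mathbf P(j_1,k_1)$ and $\mathbf P(j_2,k_2)$ hold the same integer, then $\mathbf P(j_1,k_2)=\mathbf P(j_2,k_1)=*$.
\end{enumerate}
\end{definition}
Rows stand for packets and columns for users. For each integer, the server sends the XOR of the requested packets marked by it.

\begin{lemma}[\cite{YCTC}]
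If user $k$ can retrieve packet $j$ of every file whenever $\mathbf P(j,k)=*$, then this delivery satisfies all requests with rate $S/F$.
\end{lemma}

Consider a placement that cuts every file into $F_0$ equal subfiles and treats all files alike. A PDA is {\em under this placement} if every subfile is represented by the same number of rows, and the stars in these rows mark exactly the users who can retrieve that subfile.

A {\em missing pair} consists of a user and a subfile that this user cannot retrieve. A set of missing pairs is a {\em multicast set} if the user of each pair can retrieve the subfiles of all the other pairs. Condition C3 says that the entries holding one integer form a multicast set. The following routine sampling lemma, proved in Appendix \ref{app-sample}, reduces the design of a PDA to that of one random multicast set.

\begin{lemma}\label{le-sample}
Suppose that all users retrieve equally many of the $F_0$ subfiles. Let $\mathcal X$ be a random multicast set of size at most $g$ that contains each missing pair with probability at least $1/(\rho F_0)$. Then for $0<\eta\leq1/2$ there is a PDA under this placement with
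\[
R\leq(1+4\eta)\rho,\qquad F=F_0\left\lceil2\eta^{-2}\ln(g/\eta)\right\rceil .
\]
\end{lemma}

\section{Main results}\label{sec-main}
\begin{definition}[\cite{WCW}]\label{def-cyc}
In the {\em consecutive cyclic placement}, each file has $K$ equal subfiles. Subfile $j$ is stored in the cache-nodes $j+iL-1$, $i\in[1:\gamma]$, and so it is retrieved by the users $j,\ldots,j+t-1$ (indices modulo $K$).
\end{definition}

\begin{theorem}\label{th-exact}
Let $1\leq t<K$, let $m,\nu,\sigma$ be as in \eqref{division}, and put $h=\max\{2\sigma-m,0\}$. The minimum rate of a PDA under the consecutive cyclic placement is
\begin{equation}\label{exact}
R^*_{cyc}=\frac{m-h}{2\nu}+\frac{h}{2\nu+1}.
\end{equation}
It is attained with $F=2\nu(2\nu+1)K$.
\end{theorem}
The proof is in Appendix \ref{app-exact}. The open cases $m/2<\sigma<m$ are exactly those with $0<h<m$. For instance, for $K=13$ and $L=\gamma=3$, the bounds of \cite{WCW} are $4/5$ and $1$, and $R^*_{cyc}=9/10$. The theorem concerns PDAs only. A general linear delivery reaches $\frac{m(m+1)}{2K}$ under this placement, by \eqref{WWCC} with $(L,\gamma)$ replaced by $(t,1)$.

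A much larger gain therefore needs a different placement. Each stored copy of a subfile reaches a block of $L$ users, and Definition \ref{def-cyc} puts the $\gamma$ blocks side by side. We instead cut the circle into $\gamma$ equal cells and let one block slide inside each cell. Put
\[
q=\frac K\gamma,\qquad w=q-L=\frac{K-t}{\gamma},\qquad\text{so that } r=\left\lfloor\frac qw\right\rfloor .
\]
The numbers $q$ and $w$ need not be integers.

\begin{definition}\label{def-slide}
A {\em sliding placement} is specified by real numbers $0=p_0<p_1<\cdots<p_n=w$, a finite set $\mathcal G$, and maps $u_a:\mathcal G\to[0:n]$ for $a\in\mathbb Z_\gamma$. Each file is cut into $K|\mathcal G|$ equal subfiles, indexed by $(y,z)\in\mathbb Z_K\times\mathcal G$. For every $a$, subfile $(y,z)$ is stored in the cache-node read by the $L$ users in
\[
y+aq+[p_u,\,p_u+L),\qquad u=u_a(z).
\]
We call $u_a(z)$ the {\em position} of this subfile in its {\em cell} $y+aq+[0,q)$.
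\end{definition}
The $\gamma$ blocks of a subfile are disjoint, and the placement is invariant under rotation. So each cache-node stores a fraction $\gamma/K$ of each file, and each user retrieves a fraction $t/K$.

\begin{theorem}\label{th-main}
Let $\kappa=2(\sqrt e-1)=1.2974\ldots$. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. For every $(K,L,M,N)$ multi-access caching system with $M=\gamma N/K$ and $K/2\leq t=\gamma L<K$, there is a PDA under a sliding placement with
\begin{align}
R_{new}&\leq\frac{(1+\varepsilon)(K-t)+C\gamma}{\gamma\,\big(2+\kappa(r-2)\big)},\label{Rnew}\\
F_{new}&\leq K\,(3\gamma)^{C\ln\ln(3\gamma)}\ln r .\label{Fnew}
\end{align}
\end{theorem}
The proof is in Section \ref{sec-scheme}.

\begin{remark}
Fix $\varepsilon$. The bound \eqref{Fnew} is linear in $K$ for fixed $\gamma$ and $r$. It is $K^{1+o(1)}$ if $\ln\gamma=o(\ln K/\ln\ln K)$. For a suitable $c=c(\varepsilon)>0$ and large $K$, it is below $K^2$, the standard of linear subpacketization used in \cite{WCW}, whenever $\gamma\leq K^{c/\ln\ln K}$. The constant $C$ given by our proof is large, and we claim no advantage for small systems.
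\end{remark}

We now compare Theorem \ref{th-main} with earlier schemes.
\begin{itemize}
\item {\it Comparison to the scheme in \cite{WCW}:} Since $\nu\leq r$, we have $R_{WCW}\geq R^*_{cyc}\geq\frac{K-t}{2r+1}$. Also $r\geq2$ and $2+\kappa(r-2)\geq r$. Therefore
\[
\frac{R_{new}}{R_{WCW}}\leq\Big(1+\varepsilon+\frac Cw\Big)\frac{5}{2\gamma}.
\]
For small $\varepsilon$ and large $w$, the new rate is lower for every $\gamma\geq3$, by a factor that grows linearly in $\gamma$.

\item {\it Comparison to the scheme in \cite{WWCC}:} From $K/(K-t)<r+1$ we get
\begin{equation}\label{ratio}
\frac{R_{new}}{R_{WWCC}}\leq\frac{(1+\varepsilon)w+C}{w+1}\cdot\frac{\gamma+1}{\gamma}\cdot\frac{r+1}{2+\kappa(r-2)} .
\end{equation}
The last two factors decrease in $\gamma$ and $r$, and their product at $\gamma=8$, $r=10$ is $99/99.03\ldots<1$. Hence, with $\varepsilon$ small, $R_{new}<R_{WWCC}$ whenever $\gamma\geq8$, $t\geq0.9K$ and $w$ exceeds an absolute constant. As $\gamma,r,w\to\infty$, the right side of \eqref{ratio} tends to $(1+\varepsilon)/\kappa$, where $1/\kappa<0.771$. For fixed $\gamma$ and $r$, moreover, $F_{WWCC}$ has order $K^\gamma$, while $F_{new}=O(K)$.

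\item {\it Comparison to the optimal uncoded rate:} Let $N\geq K$. By \eqref{ratio} and \cite[Theorem 3]{WWCC}, $R_{new}$ is within a constant factor of the optimum for all $K/2\leq t<K$. In the limit above the factor is at most $2(1+\varepsilon)/\kappa$, where $2/\kappa<1.542$.

\item {\it Comparison after memory sharing:} Memory sharing removes most of the loss caused by the floor in $r$. Fix $r\geq3$, let $L\to\infty$ and $K/L\to\infty$, and put $\varphi(x)=\frac{x^2}{1-x}$. Then $R_{WWCC}=(1+o(1))L\varphi(1-t/K)$. For $j\in\{r,r+1\}$, Theorem \ref{th-main} at $\gamma_j=\lceil(1-1/j)K/L\rceil$ gives a rate of at most
\[
(1+\varepsilon+o(1))\,\frac{j}{2+\kappa(j-2)}\,L\varphi(1/j),
\]
and $\gamma_r\leq\gamma\leq\gamma_{r+1}$. On $[\frac1{r+1},\frac1r]$ the chord of $\varphi(x)=\frac1{1-x}-1-x$ exceeds $\varphi(x)$ by at most
\[
\left(\sqrt{\tfrac r{r-1}}-\sqrt{\tfrac{r+1}r}\right)^2\leq\frac1{4r(r+1)(r-1)^2}\leq\frac{\varphi(x)}{4(r-1)^2}.
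\]
For $r\geq3$ we have $\frac{r}{2+\kappa(r-2)}\big(1+\frac1{4(r-1)^2}\big)<0.97$. So memory sharing beats \eqref{WWCC} at every fixed $LM/N\in[2/3,1)$, once $L$ and $K/L$ are large.

\item {\it Numerical comparison:} The table lists coded caching gains in the limit $K\to\infty$ with $\gamma$ and $t/K$ fixed, followed by $\varepsilon\to0$.
\begin{center}
\begin{tabular}{cc|ccc}
$\gamma$&$t/K$&\cite{WCW}, at most&\cite{WWCC}&Theorem \ref{th-main}, at least\\\hline
$20$&$2/3$&$6$&$63$&$65.9$\\
$5$&$0.9$&$20$&$60$&$61.8$\\
$20$&$0.9$&$20$&$210$&$247.5$\\
$100$&$0.98$&$100$&$5050$&$6427$
\end{tabular}
\end{center}
\end{itemize}

\section{The proposed scheme in Theorem \ref{th-main}}\label{sec-scheme}
Consider cell $a$ of subfile $(y,z)$. For $i\in[1:n]$, its {\em head group} $i$ is the set of users in $y+aq+[p_{i-1},p_i)$, and its {\em tail group} $i$ is the same set shifted by $L$. If the position is $u$, the users of the cell who miss the subfile are those in the head groups $i\leq u$ (the {\em head}) and in the tail groups $i>u$ (the {\em tail}). Raising the position lengthens the head and shortens the tail.

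Thus every missing pair has a {\em type} $(i,u)\in[1:n]\times[0:n]$, made of the group of the user and the position in that cell. It is a {\em head type} if $i\leq u$ and a {\em tail type} otherwise.

A transmission will be built from $r$ subfiles, rotated so that the circle splits into $\gamma r$ zones. Each zone contains the head groups of one cell and the tail groups of one other cell. We first study a single zone.

\subsection{Delivery in one zone}
\begin{example}
Let $n=4$. Suppose that the head groups of one subfile coincide with the tail groups of another, and that their positions are $v=0$ and $v'=3$. Then groups $1,2,3$ retrieve both subfiles. Move the first position up to $2$ and the second down to $1$. With one user shown per group, the two new subfiles give the subarray
\[
\bordermatrix{
&1&2&3&4\cr
\text{first}&s&\cdot&*&*\cr
\text{second}&*&\cdot&s&\cdot}
\]
in which dots are other non-star entries. One integer $s$ serves the types $(1,2)$ and $(3,1)$. Outside the zone, both moves only shrink the sets of users who miss the subfiles.

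A zone serves nobody when $v\geq v'$. With independent uniform positions and large $n$, it serves two users about half of the time. To do better we will correlate $v$ and $v'$. This helps the middle groups most, so we will make those groups larger.
\end{example}

In general, given $(v,v')\in[0:n]^2$, we call the following choices of types {\em admissible}:
\begin{itemize}
\item no type;
\item a single type $(i,u)$ with $v<i\leq v'$ and any $u$;
\item if $v'\geq v+2$, the {\em double} formed by the head type $(v+1,v'-1)$ and the tail type $(v',v+1)$.
\end{itemize}
From now on $n\geq6$ is even, and
\[
\theta=1+\frac1{n+1},\qquad \beta_i=\theta^{\min\{i-1,\,n-i\}}\quad(i\in[1:n]).
\]
Note that $1\leq\beta_i<2$ and $\sum_i\beta_i=2(n+1)(\theta^{n/2}-1)$.

\begin{lemma}\label{le-zone}
\begin{enumerate}
\item[(a)] If $(v,v')$ is uniform on $[0:n]^2$, there is a randomized admissible choice that contains each type with probability at least $(1-2/n)/(n+1)^2$.
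\item[(b)] There is a cyclic word $(c_b)_{b\in\mathbb Z_T}$ over $[0:n]$, depending only on $n$ and using all letters equally often, with the following property. If $(v,v')=(c_b,c_{b+1})$ for a uniform $b$, there is a randomized admissible choice that contains each type $(i,u)$ with probability at least $(1-1/n)\beta_i/(n+1)^2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app-zone}.

\subsection{The placement}
We need to change the position in one cell without disturbing most of the others. Independent positions would allow this, but would need exponentially many subfiles in $\gamma$. Following \cite{FLNRRS,GKK}, we use almost disjoint sets instead. With $T$ from Lemma \ref{le-zone}, put
\[
s=\lceil\ln(3\gamma)\rceil,\qquad B=ns,\qquad Q=TB,\qquad A=8Tn .
\]
There are maps $f_a:[1:Q]\to[1:A]$, $a\in\mathbb Z_\gamma$, any two of which agree at fewer than $s$ points. Indeed, the maps that agree with a given one at $s$ or more points form a fraction at most $\binom QsA^{-s}\leq(e/8)^s\leq e^{-s}<1/\gamma$ of all maps, so the $f_a$ can be chosen greedily.

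\begin{construction}\label{con-place}
Put $\omega_i=2+(r-2)\beta_i$ and $\Omega=\sum_{i=1}^n\omega_i$. Define the points $p_i$ by $p_0=0$ and
\[
p_i-p_{i-1}=w\,\omega_i/\Omega .
\]
Let $\mathcal G=\mathbb Z_Q^{AQ+1}$, and write the coordinates of $z\in\mathcal G$ as $z(0)$ and $z(x,x')$ with $x\in[1:Q]$, $x'\in[1:A]$. The {\em label} and the position of $z$ in cell $a$ are
\[
\chi_a(z)=\Big(z(0)+\sum_{x=1}^Qz(x,f_a(x))\Big)\bmod Q\in[0:Q-1],\qquad u_a(z)=c_{\lfloor\chi_a(z)/B\rfloor}.
\]
\end{construction}

Each $\chi_a$ is a surjective homomorphism onto $\mathbb Z_Q$. Hence each position in cell $a$ is taken by exactly $|\mathcal G|/(n+1)$ elements of $\mathcal G$.

For $d\in[0:Q-1]$, to {\em move cell $a$ by $d$} means to add $1$ to the coordinates $z(x,f_a(x))$ with $x\leq d$. Modulo $Q$, this adds $d$ to $\chi_a$ and an integer in $[0:s]$ to every other label. Call cell $a$ of $z$ {\em stable} if $\chi_a(z)\bmod B<B-s$. Then moving one cell does not change the position in any other stable cell.

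\subsection{The delivery}
\begin{construction}\label{con-deliver}
A random set $\mathcal X$ of missing pairs is generated in three steps.

{\bf Step 1.} Choose $y\in\mathbb Z_K$ and $z_0,z_{r-1}\in\mathcal G$ uniformly and independently. For $1\leq j\leq r-2$, obtain $z_j$ from $z_{j-1}$ by adding $B$ to coordinate $0$. The {\em base subfiles} are $(y-jL,z_j)$, $j\in[0:r-1]$. Write $(j,a)$ for cell $a$ of base subfile $j$. Since $L=q-w$, this cell starts at $y+(a-j)q+jw$.

{\bf Step 2.} Partition the circle into the $\gamma r$ {\em zones}
\[
\mathcal Z(j,a)=y+(a-j)q+\begin{cases}[jw,\,(j+1)w),&0\leq j\leq r-2,\\ [(r-1)w,\,q),&j=r-1.\end{cases}
\]
Zone $\mathcal Z(j,a)$ contains the head groups of the cell $(j,a)$, which we call its {\em head cell}. It also contains the tail groups of one cell, called its {\em tail cell}. For $j\leq r-2$ this is $(j+1,a)$, and the two families of groups coincide. For $j=r-1$ it is $(0,a-r+1)$, and the arcs defining the tail groups are those defining the head groups shifted by $q-rw\geq0$. Call the zone {\em linked} if $j\leq r-3$ and {\em free} otherwise.

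{\bf Step 3.} Consider each zone whose head cell and tail cell are both stable, and let $v$ and $v'$ be their positions. Make the admissible choice of Lemma \ref{le-zone}(a) if the zone is free, and that of Lemma \ref{le-zone}(b) if it is linked. Treat a chosen head type $(i,u)$ as follows.
\begin{itemize}
\item Pick a uniform user in head group $i$ of the head cell. If the group is empty, skip this type.
\item Pick a uniform label among those that give the position $u$. Starting from the base subfile of the head cell, move that cell so that it takes this label.
\item Add the pair formed by this user and the resulting subfile to $\mathcal X$.
\end{itemize}
Treat a chosen tail type in the same way, with the tail cell and its tail group $i$. All choices in this step use fresh randomness.
\end{construction}

\begin{lemma}\label{le-deliver}
The set $\mathcal X$ is a multicast set of size at most $2\gamma r$. It contains each missing pair with probability at least $1/(\rho K|\mathcal G|)$, where
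\[
\rho=\frac{(n+1)(w+2n)}{(1-4/n)\,\Omega}.
\]
\end{lemma}
The proof is in Appendix \ref{app-deliver}.

\subsection{Proof of Theorem \ref{th-main}}
The hypothesis $K/2\leq t<K$ gives $w>0$ and $r\geq2$, so Constructions \ref{con-place} and \ref{con-deliver} apply. By Lemmas \ref{le-sample} and \ref{le-deliver}, there is a PDA with
\[
R\leq(1+4\eta)\rho,\qquad F=K\,Q^{AQ+1}\left\lceil2\eta^{-2}\ln(2\gamma r/\eta)\right\rceil .
\]
We have
\[
\frac{\Omega}{n+1}=\frac{2n}{n+1}+2(\theta^{n/2}-1)(r-2).
\]
Since $\theta^{n/2}\to\sqrt e$, the ratio of this quantity to $2+\kappa(r-2)$ tends to $1$ as $n\to\infty$, uniformly in $r\geq2$. So we can fix $n$ and $\eta$, depending only on $\varepsilon$, such that
\[
R\leq\frac{(1+\varepsilon)(w+2n)}{2+\kappa(r-2)} .
\]
As $w=(K-t)/\gamma$, this gives \eqref{Rnew} for any $C\geq2n(1+\varepsilon)$.

Now $T$ and $A$ depend only on $\varepsilon$, and $Q=O(\ln(3\gamma))$. Thus $\ln Q^{AQ+1}=O(\ln(3\gamma)\ln\ln(3\gamma))$, and the last factor of $F$ is $O(\ln(3\gamma)\ln r)$. The implied constants depend only on $\varepsilon$, so \eqref{Fnew} holds when $C$ is large enough. \hfill$\square$

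\section{Conclusion}\label{sec-con}
We found the exact optimal rate of a PDA under the consecutive cyclic placement. For $LM/N\geq1/2$ and large $(K-t)/\gamma$, the sliding placement multiplies the corresponding gain by a factor of order $\gamma$, with subpacketization linear in $K$ for fixed $\gamma$ and $r$. For large memory and large $\gamma$ it also beats the best delivery under the cyclically $L$-separated placement. Both placements store subfiles on $L$-separated sets, so the improvement comes from weighting these sets unequally. We do not know whether the constant $\kappa$ is optimal, and Theorem \ref{th-main} does not cover $LM/N<1/2$.

\appendices
\section{Proof of Theorem \ref{th-exact}}\label{app-exact}
User $k$ misses subfile $j$ exactly when $l=\langle j-k\rangle_K\leq m$. We call $l$ the {\em track} of this missing pair. The users who miss the subfile are then $k-(m-l),\ldots,k+l-1$.

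Take $g\geq2$ missing pairs with distinct users $k_1,\ldots,k_g$ in cyclic order and with tracks $l_1,\ldots,l_g$. Put $d_i=\langle k_{i+1}-k_i\rangle_K$, with indices modulo $g$, so that $\sum_id_i=K$. These pairs form a multicast set if and only if
\begin{equation}\label{gaps}
d_i\geq l_i\quad\text{and}\quad d_{i-1}\geq m+1-l_i\qquad\text{for all }i .
\end{equation}
Define $g_l=2\nu+1$ if $m+1-\sigma\leq l\leq\sigma$, and $g_l=2\nu$ otherwise. The first case covers exactly $h$ tracks, so the right side of \eqref{exact} is $\sum_{l=1}^m1/g_l$.

1) {\it Lower bound.} By \eqref{gaps}, $d_{i-1}+d_i\geq m+1$. Summing over $i$ gives $g(m+1)\leq2K<(2\nu+2)(m+1)$, so $g\leq2\nu+1$.

Suppose that $g=2\nu+1$. For each $i$, the $2\nu$ distances other than $d_i$ split into $\nu$ consecutive pairs. Hence $d_i\leq K-\nu(m+1)=\sigma$ for every $i$, and \eqref{gaps} forces $m+1-\sigma\leq l_i\leq\sigma$ for every $i$.

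So an integer that occurs on track $l$ occurs at most $g_l$ times in the PDA. Each track has $F$ entries. Give each non-star entry the reciprocal of the number of occurrences of its integer. These weights sum to $S$, and therefore $S\geq F\sum_l1/g_l$.

2) {\it Achievability.} For each $l\in[1:m]$, take $g=g_l$ pairs with the alternating tracks $l,\,m+1-l,\,l,\ldots$ and with $d_i=l_i$ for $i<g$. If $g=2\nu$, then $l_g=m+1-l$ and $d_g=\sigma+m+1-l$. If $g=2\nu+1$, then $l_g=l$ and $d_g=\sigma\geq\max\{l,m+1-l\}$. In both cases \eqref{gaps} holds.

Let $D=2\nu(2\nu+1)$, and use each of the $K$ rotations of this multicast set $D/g_l$ times, with a new integer each time. We have $g_l=g_{m+1-l}$, and the sets built for $l$ and $m+1-l$ together contain $g_l$ pairs of track $l$. (If $l=m+1-l$, the single set does.) Hence each missing pair is used exactly $D$ times. Cut each subfile into $D$ packets and assign one packet to each use. This gives a PDA with $F=DK$ and $S=DK\sum_l1/g_l$. \hfill$\square$

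\section{Proof of Lemma \ref{le-sample}}\label{app-sample}
Let $D=\lceil2\eta^{-2}\ln(g/\eta)\rceil$, and cut each subfile into $D$ packets, so that $F=DF_0$. Draw $S_0=\lceil\rho F/(1-\eta)\rceil$ independent copies of $\mathcal X$ and give each its own integer. For each missing pair, fill its $D$ entries with the integers of the first $D$ copies that contain it. Give every entry that is still empty a new integer, and discard unused integers. The result is a PDA.

A missing pair lies in at least $D/(1-\eta)$ copies in expectation. By the Chernoff bound, it lies in fewer than $D$ copies with probability at most $\exp(-\eta^2D/2)\leq\eta/g$. Since $\mathbb E|\mathcal X|\leq g$, there are at most $g\rho F_0$ missing pairs. So some outcome needs at most $\eta\rho F$ new integers.

Finally, $\rho F_0\geq1$ and $\eta D\geq1$ give $S_0\leq(1+2\eta)\rho F+1\leq(1+3\eta)\rho F$. Thus $S\leq(1+4\eta)\rho F$. \hfill$\square$

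\section{Proof of Lemma \ref{le-zone}}\label{app-zone}
The pairs with $v<v'$ can be written as $(v,v')=(i-1,i')$ with $1\leq i\leq i'\leq n$. For $i<i'$ the double consists of $(i,i'-1)$ and $(i',i)$. Hence every type $(i,u)$ with $1\leq u\leq n-1$ belongs to exactly one double. The other group of that double is $u$ if $u<i$, and $u+1$ if $u\geq i$. The types with $u\in\{0,n\}$ belong to no double.

(a) For $i<i'$, choose the double with probability $\frac{n+1}{n+3}$. Otherwise choose a single type, uniformly from $\{i,i'\}\times\{0,n\}$. For $i=i'$, choose $(i,0)$ or $(i,n)$ with equal probability. Since
\[
\frac12+\frac{n-1}{2(n+3)}=\frac{n+1}{n+3},
\]
every type is chosen with probability $\frac{n+1}{n+3}\cdot\frac1{(n+1)^2}\geq\frac{1-2/n}{(n+1)^2}$.

(b) Define a nonnegative rational matrix $\lambda$ on $[0:n]^2$ by
\begin{align*}
\lambda(i-1,i')&=\min\{\beta_i,\beta_{i'}\}\qquad(i<i'),\\
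\lambda(i-1,i)&=(n+1)\beta_i-\sum_{i'\neq i}\min\{\beta_i,\beta_{i'}\},
\end{align*}
and $\lambda(v,v')=0$ for $v\geq v'$.

For $i<i'$, always choose the double. Measured by $\lambda$, the doubles give each type $(i,u)$ a weight of at most $\beta_i$, and the shortfalls of the $n+1$ types of group $i$ sum to exactly $\lambda(i-1,i)$. For $(v,v')=(i-1,i)$, choose a single type of group $i$ with probability proportional to its shortfall. Then each type $(i,u)$ receives total weight $\beta_i$.

We claim that all row sums and column sums of $\lambda$ are at most $n+1$. Row $n$ is zero. For $i\in[1:n]$, let $d=\min\{i-1,n-i\}$, so that $\beta_i=\theta^d$. Each $i'\leq d$ satisfies $i'<i$ and $\beta_{i'}=\theta^{i'-1}\leq\beta_i$. So the sum of row $i-1$ is
\[
(n+1)\beta_i-\sum_{i'<i}\min\{\beta_i,\beta_{i'}\}\leq(n+1)\theta^d-\frac{\theta^d-1}{\theta-1}=n+1 .
\]
The columns follow from the symmetry $\lambda(v,v')=\lambda(n-v',n-v)$.

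Hence there is a rational matrix $\lambda'\geq\lambda$ with all row and column sums equal to $n+1$: repeatedly raise an entry lying in a deficient row and a deficient column until one of them is full. Put
\[
\pi(v,v')=\frac{(1-1/n)\lambda'(v,v')+1/n}{(n+1)^2}.
\]
This is a positive rational probability distribution with both marginals uniform. Let $T$ be a common denominator. The directed multigraph with $T\pi(v,v')$ edges from $v$ to $v'$ is connected and has all in-degrees and out-degrees equal, so it has an Eulerian circuit. Let $(c_b)$ be the vertex sequence of this circuit. All letters occur equally often, and $(c_b,c_{b+1})$ has distribution $\pi\geq(1-1/n)\lambda/(n+1)^2$. This proves (b). \hfill$\square$

\section{Proof of Lemma \ref{le-deliver}}\label{app-deliver}
1) {\it Multicast property.} Each zone contributes at most two missing pairs, so $|\mathcal X|\leq2\gamma r$. By Step 2, every zone has the following property:
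\begin{equation}\label{order}
\text{head group $i$ and tail group $i'$ are disjoint whenever $i<i'$.}
\end{equation}
Let user $k$ be chosen in a zone $\mathcal Z$ with positions $(v,v')$. This user lies in a head group or tail group $i$ with $v<i\leq v'$. By \eqref{order}, $k$ is neither in the head of the head cell (groups up to $v$) nor in the tail of the tail cell (groups above $v'$). No other head or tail of a base subfile meets $\mathcal Z$. So $k$ retrieves all the base subfiles.

Now take a subfile chosen in a different zone. It arises from some base subfile $j$ by moving one cell $a'$. User $k$ could miss it only through a cell $(j,a)$ that is the head cell or the tail cell of $\mathcal Z$. There are three cases.
\begin{itemize}
\item If $a\neq a'$, the cell $(j,a)$ is stable, because $\mathcal Z$ was used in Step 3. Its position is unchanged.
\item If $a=a'$ and the move served a head type, then the head groups of this cell belong to the other zone, so it is the tail cell of $\mathcal Z$. An admissible head type raises the position, so the tail only shrinks.
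\item If $a=a'$ and the move served a tail type, then this cell is the head cell of $\mathcal Z$. An admissible tail type lowers the position, so the head only shrinks.
\end{itemize}
In each case $k$ retrieves the subfile.

It remains to check the two pairs of a double. Their users lie in head group $v+1$ and tail group $v'$. The new head consists of the head groups up to $v'-1$, so by \eqref{order} it avoids the second user. The new tail consists of the tail groups above $v+1$, so it avoids the first user. The head cell and the tail cell belong to different base subfiles, so nothing else in the zone misses either new subfile. Thus $\mathcal X$ is a multicast set.

2) {\it Probability of a type.} For a uniform label, the quotient and the remainder on division by $B$ are independent. So a cell is stable with probability $1-1/n$, independently of the quotient.

In a linked zone the two labels are $\chi_a(z_j)$ and $\chi_a(z_j)+B$ modulo $Q$. The two cells are therefore stable together, and $(v,v')=(c_b,c_{b+1})$ with $b$ uniform. In a free zone exactly one of the two cells belongs to base subfile $r-1$, so the two labels are independent. By Lemma \ref{le-zone}, for every fixed $y$, a zone chooses the type $(i,u)$ with probability at least
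\begin{equation}\label{types}
\frac{(1-4/n)\beta_i}{(n+1)^2}\quad\text{if it is linked},\qquad\frac{1-4/n}{(n+1)^2}\quad\text{if it is free}.
\end{equation}

3) {\it Distribution of the subfile.} Fix $y$, and condition on the two labels of a zone and on its choice of types. Let $(j,a)$ be its head cell or its tail cell. The other label is either determined by $\chi_a(z_j)$, in a linked zone, or independent of $z_j$, in a free zone. Hence $z_j$ is uniform on a fiber of $\chi_a$.

Moving cell $a$ by a given amount is a translation of $\mathcal G$, and it maps this fiber bijectively onto the target fiber. The target label is uniform among those that give the position $u$. So the subfile index produced for the type $(i,u)$ is uniform on the $|\mathcal G|/(n+1)$ elements with position $u$ in cell $a$.

4) {\it Probability of a missing pair.} Fix a missing pair with subfile $(y',z')$ and type $(i,u)$, whose user lies in cell $a$. Since $\Omega\leq2n\omega_i$, the group of this user has at most
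\[
w\omega_i/\Omega+1\leq(w+2n)\omega_i/\Omega
\]
members. For each $j\in[0:r-1]$ we have $y-jL=y'$ with probability $1/K$. The zone that handles this group of cell $(j,a)$ is linked for $r-2$ values of $j$ and free for two, both for head types and for tail types. The zones are disjoint, so the pair is chosen in at most one of them. Summing over $j$ and using \eqref{types} and $\omega_i=2+(r-2)\beta_i$, the pair lies in $\mathcal X$ with probability at least
\[
\frac1K\cdot\frac{(1-4/n)\,\omega_i}{(n+1)^2}\cdot\frac{n+1}{|\mathcal G|}\cdot\frac{\Omega}{(w+2n)\omega_i}=\frac1{\rho K|\mathcal G|}.
\]
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' {\em IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{YCTC} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
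\bibitem{HKD} J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 5, 2017.
\bibitem{CWLZC} M. Cheng, K. Wan, D. Liang, M. Zhang, and G. Caire, ``A novel transformation approach of shared-link coded caching schemes for multiaccess networks,'' {\em IEEE Trans. Commun.}, vol. 69, no. 11, 2021.
\bibitem{RK} K. S. Reddy and N. Karamchandani, ``Rate-memory trade-off for multi-access coded caching with uncoded placement,'' {\em IEEE Trans. Commun.}, vol. 68, no. 6, 2020.
\bibitem{RK2021} K. S. Reddy and N. Karamchandani, ``Structured index coding problem and multi-access coded caching,'' arXiv:2012.04705.
\bibitem{SPE} B. Serbetci, E. Parrinello, and P. Elia, ``Multi-access coded caching: gains beyond cache-redundancy,'' in {\em Proc. IEEE ITW}, 2019.
\bibitem{SR} S. Sasi and B. S. Rajan, ``An improved multi-access coded caching with uncoded placement,'' arXiv:2009.05377.
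\bibitem{WCW} J. Wang, M. Cheng, and Y. Wu, ``Multi-access coded caching with optimal rate and linear subpacketization under PDA and consecutive cyclic placement,'' arXiv:2209.02987.
\bibitem{LCWC} M. Li, M. Cheng, K. Wan, and G. Caire, ``A new construction structure on multi-access coded caching with linear subpacketization: Cyclic multi-access non-half-sum disjoint packing,'' arXiv:2601.10510.
\bibitem{WWCC} K. Wan, H. Wei, M. Cheng, and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006.
\bibitem{Cartesian} J. Wang, M. Cheng, K. Wan, and G. Caire, ``Placement delivery array construction via Cartesian product for coded caching,'' {\em IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{FLNRRS} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, ``Monotonicity testing over general poset domains,'' in {\em Proc. ACM STOC}, 2002.
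\bibitem{GKK} A. Goel, M. Kapralov, and S. Khanna, ``On the communication and streaming complexity of maximum bipartite matching,'' in {\em Proc. ACM-SIAM SODA}, 2012.
\bibitem{STD} K. Shanmugam, A. M. Tulino, and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in {\em Proc. IEEE ISIT}, 2017.
\end{thebibliography}
\end{document}
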